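\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{Random Maxima\\ for Universal Spacetime Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal embedding theorem for Neural SpaceTimes (NSTs) of S\'aez de Oc\'ariz Borde, Kratsios, Law, Dong and Bronstein. The theorem represents a $k$-point poset of width $W$, carrying a metric of doubling constant $K$, with $W$ time dimensions and either $\mathcal{O}(\log K)$ space dimensions and distortion $\mathcal{O}(\log^5K)$, or $k$ space dimensions and no distortion. Its original proof rests on the Naor--Neiman embedding theorem, which is proved using random padded partitions. We replace that machinery by one formula: at each scale, take the maximum of randomly shifted negative distances to the points of a net. This maximum is Lipschitz, is determined locally, and has a bounded density, and nothing else about it is needed. We prove the remaining parts of the theorem directly as well, quoting only the symmetric Lov\'asz Local Lemma and Brouwer's fixed point theorem. As by-products, the distortion drops to $\mathcal{O}(\log^4K)$ and the encoder needs only one hidden layer.
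\end{abstract}

\section{Introduction}

A weighted Directed Acyclic Graph (DAG) records which of its nodes precede which, and how far apart they are. The neural spacetimes of \citet{nst} store these two kinds of information in separate coordinates. An encoder sends each node to $\R^{D+W}$, one network reads distances from the $D$ space coordinates, and another reads the order from the $W$ time coordinates.

\textbf{The Universal Embedding Problem.} The main theorem of \citet{nst} says that this model can represent every finite poset with a metric, using few dimensions and few parameters. Their proof assembles four outside results: the order embedding of \citet{dilworth}, the snowflake embedding of \citet{nn}, an isometric snowflake embedding \citep[see][]{lrw}, and a memorization lemma for deep networks \citep{kdd}. Most of the difficulty lies in the second. The simpler snowflake constructions that we know of, such as that of \citet{ds}, use a number of dimensions polynomial in the doubling constant $K$, whereas the theorem requires $\mathcal{O}(\log K)$.

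\textbf{The Random Maximum.} Those simpler constructions \emph{add} bump functions centered at the points of a net. Up to $K^{\mathcal{O}(1)}$ bumps overlap, and the overlap is paid for in dimension or in distortion. We take a \emph{maximum} instead. At unit scale, each of our coordinates is
\[
x\longmapsto \max_{z\in S}\big(\xi_z-d(x,z)\big),
\]
where $S$ is a net and the $\xi_z\in[0,1]$ are independent truncated exponential variables. This function is $1$-Lipschitz however many terms compete. Its values at distant points are independent and have density $\mathcal{O}(\log K)$, so they are unlikely to be close. Such shifts were used by \citet{mpx} and \citet{filtser} to cluster points according to \emph{where} the maximum is attained. Our observation is that the \emph{value} of the maximum is already a good coordinate, so no clusters need to be formed. The outer frame, which sums over scales, tests pairs of net points and applies the Local Lemma, comes from \citet{assouad}, \citet{abn} and \citet{nn}. Appendix~\ref{a:related} makes a detailed comparison.

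\textbf{Contributions.} \textbf{(1)} We prove the low-dimensional metric embedding from scratch in about a page, without random partitions (Proposition~\ref{prop:low}). \textbf{(2)} We obtain the exact embedding in one paragraph, in a form that a single layer of the model can read (Proposition~\ref{prop:exact}). \textbf{(3)} We deduce the whole theorem, with smaller distortion and fewer parameters (Theorem~\ref{thm:main}).

\section{Preliminaries: Posets, Doubling Metrics, and Nets}

Throughout, $(P,d,\preccurlyeq)$ is a finite \emph{causal metric space}: $d$ is a metric and $\preccurlyeq$ is a partial order on $P$, with no relation assumed between them. The points are feature vectors, so $P\subseteq\R^N$. We leave aside the trivial one-point space and write $k=|P|\ge2$.

\subsection{Causal Structure}

A \emph{chain} is a set of pairwise comparable points, and an \emph{anti-chain} is a set of pairwise incomparable points. The \emph{width} $W$ of $P$ is the size of its largest anti-chain. Vectors are always compared coordinate by coordinate.

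\subsection{Spatial Structure}

Write $B(x,r)=\{y\in P:d(x,y)<r\}$. The \emph{doubling constant} $K$ is the least integer such that every ball $B(x,r)$ is covered by at most $K$ balls of radius $r/2$. Since $k\ge2$, we have $K\ge2$.

An \emph{$r$-net} is a maximal set $S\subseteq P$ whose points are at mutual distances at least $r$. By maximality, it meets every ball of radius $r$. For an integer $n\ge0$, a ball of radius $2^nr$ is covered by $K^{n+1}$ balls of radius $r/2$, each containing at most one point of $S$. Hence
\begin{equation}\label{eq:pack}
|S\cap B(x,2^nr)|\le K^{n+1}.
\end{equation}

\section{Neural Spacetimes of Depth One}

We recall the model of \citet{nst}. For $s,l>0$, let $\sigma_{s,l}(t)$ equal $\operatorname{sgn}(t)|t|^s$ if $|t|<1$ and $\operatorname{sgn}(t)|t|^l$ otherwise. Scalar functions act on vectors entrywise. Let $I_n^+$ be the set of matrices $\lambda I_n+\mathsf{A}$, where $\lambda>0$ and $\mathsf{A}$ has non-negative entries.

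\begin{definition}[Neural Spacetime]
An NST with $D$ space and $W$ time dimensions consists of three networks.
\begin{itemize}
\item The \emph{encoder} $\cE:\R^N\to\R^{D+W}$ is a multilayer perceptron (MLP).
\item The \emph{neural quasi-metric} computes $\cD(a,b)$ from $|\sigma_{s_0,l_0}(a_{1:D})-\sigma_{s_0,l_0}(b_{1:D})|$ by applying layers $u\mapsto\mathsf{W}_j\sigma_{s_j,l_j}(u)$, $j=1,\dots,J$. Here $\mathsf{W}_j\in I_D^+$ for $j<J$, and $\mathsf{W}_J\in(0,\infty)^{1\times D}$.
\item The \emph{neural partial order} computes $\cT(a)$ from $a_{D+1:D+W}$ by applying layers $u\mapsto\mathsf{V}_j\sigma_{\tilde s_j,\tilde s_j}(\operatorname{LeakyReLU}(u))+b_j$, $j=1,\dots,\tilde J$. Here $\mathsf{V}_j\in I_W^+$ and $b_j\in\R^W$.
\end{itemize}
One writes $a\lesssim^{\cT}b$ when $\cT(a)\le\cT(b)$.
\end{definition}

Only the following instance will be used.

\begin{example}[Depth-One Geometry]\label{ex:geom}
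Let $p\ge1$. The choices $J=1$, $s_0=l_0=1$, $s_1=l_1=p$ and $\mathsf{W}_1=(1,\dots,1)$ give
\[
\cD(a,b)=\|a_{1:D}-b_{1:D}\|_p^p.
\]
The choices $\tilde J=1$, $\mathsf{V}_1=I_W$, $\tilde s_1=1$ and $b_1=0$ give $\cT(a)=a_{D+1:D+W}$ whenever these coordinates are non-negative. Together the two networks have at most $D+W+6$ non-zero parameters.
\end{example}

\subsection{Embedding Guarantees}

\begin{thm}[Universal Spacetime Embeddings]\label{thm:main}
Let $(P,d,\preccurlyeq)$ be a $k$-point causal metric space in $\R^N$, of doubling constant $K$ and width $W$. There is an NST $(\cE,\cD,\cT)$ with $D=\lceil54\log_2K\rceil$ space dimensions and $W$ time dimensions such that, for all $x,y\in P$:

\noindent(i) \textbf{Order Embedding:} $x\preccurlyeq y$ if and only if $\cE(x)\lesssim^{\cT}\cE(y)$.

\noindent(ii) \textbf{Metric Embedding:} $d(x,y)\le\cD(\cE(x),\cE(y))\le C(\log K)^4\,d(x,y)$, with $C$ an absolute constant.

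\noindent There is also an NST with $D=k$ space dimensions and $W$ time dimensions that satisfies (i) and $\cD(\cE(x),\cE(y))=d(x,y)$ for all $x,y\in P$. In both cases $\cD$ and $\cT$ together have at most $D+W+6$ non-zero parameters, and $\cE$ is a ReLU MLP with one hidden layer and at most $k(N+D+W+1)$ parameters.
\end{thm}

\begin{remark}[Comparison with the Original Statement]
Theorem~1 of \citet{nst} has distortion $\mathcal{O}(\log^5K)$ and $\tilde{\mathcal{O}}(D+W+k^{5/2}D^4N)$ parameters. The refined version in their appendix allots $D+W+8$ of these to $\cD$ and $\cT$. As $W\le k$, our encoder has at most $4k^2DN$ parameters, so Theorem~\ref{thm:main} contains both versions.
\end{remark}

The space coordinates are supplied by the next two statements. They and the theorem are proved in Appendix~\ref{a:proofs}.

\begin{prop}[Low Distortion in Logarithmic Dimension]\label{prop:low}
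For $D=\lceil54\log_2K\rceil$ there is a map $F:P\to\R^D$ such that $d(x,y)\le\|F(x)-F(y)\|_2^2\le C(\log K)^4\,d(x,y)$ for all $x,y\in P$, with $C$ an absolute constant.
\end{prop}

\begin{prop}[No Distortion in Dimension $k$]\label{prop:exact}
For all sufficiently large $p$ there is a map $F:P\to\R^k$ such that $\|F(x)-F(y)\|_p^p=d(x,y)$ for all $x,y\in P$.
\end{prop}

\section{Conclusion}

Neural spacetimes are universal already with one layer of geometry and one hidden layer of encoding. The only substantial step is the embedding in $\mathcal{O}(\log K)$ space dimensions, and it follows from a density bound for a maximum and one application of the ordinary Local Lemma.

\textbf{Limitations.} Proposition~\ref{prop:low} embeds the single snowflake $d^{1/2}$, which is all that the theorem needs. We do not reprove the result of \citet{nn} that the dimension for $d^{1-\varepsilon}$ stays bounded as $\varepsilon\to0$. As in the original proof, the exponent used for the exact embedding depends on the space. We have not optimized constants, and we make no claim about training.

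\appendix

\section{Additional Background}

\subsection{Two Classical Tools}

These are the only results that we use without proof.

\textbf{The Lov\'asz Local Lemma} (\citealp{el}; \citealp[Corollary~5.1.2]{as}). Consider finitely many events, each of probability at most $q$ and each determined by a specified subset of a family of independent random variables. Suppose that every event shares a variable with at most $\Delta$ of the events, itself included. If $eq\Delta\le1$, then with positive probability none of the events occurs.

\textbf{Brouwer's Fixed Point Theorem.} Every continuous map from a cube $[0,a]^n$ to itself has a fixed point.

\subsection{Related Work on Snowflake Embeddings}\label{a:related}

\textbf{Logarithmic Dimension.} The closest predecessor of Proposition~\ref{prop:low} is the proof of \citet{nn}, which refines \citet{abn}. It carves the space into random clusters at each scale and bounds the probability that a small ball lies inside one cluster. A coordinate is the truncated distance to the complement of the cluster, multiplied by a second random variable attached to that cluster. One must then show that the partitions are locally determined and that half of the coordinates succeed for each pair of net points. The dependence between scales is handled by a ranked, conditional form of the Local Lemma.

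Our proof has no partitions, padding events or cluster multipliers, and it does not count successful coordinates. Lemma~\ref{lem:max} takes the place of all of these. Locality can be read off the formula, and the ordinary Local Lemma suffices because distant scales are simply dropped from each event. Truncated exponential variables were already used in metric embeddings by \citet{bartal}, and the identity for their density in our lemma also underlies the padding estimate of \citet[Lemmas~2.1 and~2.2]{nn}.

\textbf{Polynomial Dimension.} \citet{ds} avoid probability altogether, but their dimension is a multiple of $K^5$. The construction of \citet[Proposition~3]{nr} uses on the order of $K^2\log^2K$ dimensions for a fixed snowflake. \citet{ryoo} combines random sums of bumps with the Local Lemma for subsets of Hilbert space, in more than $K^7$ dimensions. These works concern the dependence on the snowflake exponent, and they do not yield Theorem~\ref{thm:main}.

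\textbf{The Remaining Ingredients.} Correcting approximate distances to exact ones with Brouwer's theorem is a device of \citet{brass} and \citet{sv}, used for finite subsets of $\ell_p$ by \citet{kilbane}. Proposition~\ref{prop:exact} applies it to Fr\'echet's distance coordinates. Steps~1 and~3 in the proof of Theorem~\ref{thm:main} are known arguments, included for completeness. Step~1 is the theorem of \citet{dilworth}, proved as by \citet{perles} and \citet{tverberg}, followed by the classical passage from chains to coordinates. Step~3 is the interpolation argument found in \citet[Theorem~1]{zhang}.

\section{Proofs}\label{a:proofs}

\subsection{A Property of Random Maxima}

Put $L=\ln(K^2+1)$, and let $\mu$ be the probability distribution on $[0,1]$ with density $h(t)=Le^{-Lt}/(1-e^{-L})$.

\begin{lemma}[A Random Maximum Has Bounded Density]\label{lem:max}
Let $1\le n\le K^2$, let $\xi_1,\dots,\xi_n$ be independent with law $\mu$, and let $a_1,\dots,a_n\in\R$. Then $\max_i(\xi_i-a_i)$ has a density bounded by $2L$.
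\end{lemma}

\begin{proof}
Let $H$ be the distribution function of $\mu$. Integration gives $h=L(1-H+K^{-2})$ on $[0,1]$, and $h=0$ elsewhere. The maximum has distribution function $\prod_iH(t+a_i)$, so its density is
\[
\sum_i h(t+a_i)\prod_{i'\ne i}H(t+a_{i'})
\;\le\; L\sum_i\big(1-H(t+a_i)\big)\prod_{i'\ne i}H(t+a_{i'})+\frac{Ln}{K^2}.
\]
The sum on the right is the probability that exactly one of the $\xi_i-a_i$ exceeds $t$, so it is at most $1$.
\end{proof}

\subsection{Embedding Results}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
In this proof $\|\cdot\|$ is the maximum norm on $\R^D$. Let $m$ be the least integer with $2^{2m/3}\ge144L$. Then $m\ge12$ and $4^m=\mathcal{O}(\log^3K)$.

\medskip\noindent\textbf{Step 1 - The Map and the Upper Bound.}
For each $j\in\Z$ fix a $4^j$-net $S_j$. Take independent random vectors $\xi_{j,z}\in[0,1]^D$ with law $\mu^{\otimes D}$, for $j\in\Z$ and $z\in S_j$. Define, coordinate by coordinate,
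\[
g_j(x)=2^j\max_{z\in S_j}\big(\xi_{j,z}-4^{-j}d(x,z)\big).
\]
Some $z\in S_j$ has $d(x,z)<4^j$, so each maximum lies in $(-1,1]$. It is therefore unchanged if we keep only the points $z\in S_j\cap B(x,2\cdot4^j)$, and by \eqref{eq:pack} there are at most $K^2$ of them. A maximum of $4^{-j}$-Lipschitz functions is $4^{-j}$-Lipschitz, so
\begin{equation}\label{eq:scale}
\|g_j(x)-g_j(y)\|\le\min\big\{2^{j+1},\,2^{-j}d(x,y)\big\}.
\end{equation}
Fix $o\in P$ and set $f(x)=\sum_{j\in\Z}\big(g_j(x)-g_j(o)\big)$. Use the first bound in \eqref{eq:scale} when $4^j\le d(x,y)$ and the second otherwise. This shows that the series converges and that, for every outcome,
\begin{equation}\label{eq:upper}
\|f(x)-f(y)\|\le4\sqrt{d(x,y)}+2\sqrt{d(x,y)}=6\sqrt{d(x,y)}.
\end{equation}

\medskip\noindent\textbf{Step 2 - Separating Net Points.}
A \emph{test} is a triple $(j,u,v)$ with $u,v\in S_{j-m}$ and $4\cdot4^j\le d(u,v)\le21\cdot4^j$. There are finitely many tests. A test \emph{fails} if
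\[
\Big\|\sum_{|i-j|\le m}\big(g_i(u)-g_i(v)\big)\Big\|\le36\cdot2^{j-m}.
\]

The balls $B(u,2\cdot4^j)$ and $B(v,2\cdot4^j)$ are disjoint, so $g_j(u)$ is independent of the collection of all the other terms in this sum. Given those terms, failure confines $2^{-j}g_j(u)$ to a cube of side $72\cdot2^{-m}$. The $D$ coordinates of this vector are independent, so Lemma~\ref{lem:max} bounds the probability of failure by
\[
(144L\cdot2^{-m})^D\le2^{-mD/3}\le K^{-18m}.
\]

The test $(j,u,v)$ uses only those $\xi_{i,z}$ with $|i-j|\le m$ and $z\in B(u,2\cdot4^i)\cup B(v,2\cdot4^i)$. Any such $z$ is at distance less than $4^{j+m+1}$ from both $u$ and $v$. If a test $(j',u',v')$ shares one of these variables, then $|j-j'|\le2m$, and $u',v'$ are points of $S_{j'-m}$ whose distance from $u$ is less than
\[
4^{j+m+1}+4^{j'+m+1}\le2^{8m+3}\cdot4^{j'-m}.
\]
By \eqref{eq:pack}, there are at most $\Delta=(4m+1)K^{16m+8}$ such tests. Since $m\ge12$, we have $e(4m+1)\le2^m\le K^m$, and hence $e\Delta\le K^{18m}$. By the Local Lemma, we can fix an outcome in which no test fails.

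\medskip\noindent\textbf{Step 3 - The Lower Bound.}
Given $x\ne y$, choose $j$ with $5\cdot4^j\le d(x,y)<20\cdot4^j$. Choose $u,v\in S_{j-m}$ with $d(x,u),d(y,v)<4^{j-m}$. Then $(j,u,v)$ is a test. By \eqref{eq:scale}, the scales that it omits contribute
\[
\sum_{|i-j|>m}\|g_i(u)-g_i(v)\|\le\sum_{i<j-m}2^{i+1}+21\cdot4^j\sum_{i>j+m}2^{-i}=23\cdot2^{j-m}.
\]
By \eqref{eq:upper}, each of $\|f(x)-f(u)\|$ and $\|f(y)-f(v)\|$ is at most $6\cdot2^{j-m}$. The test does not fail, so
\[
\|f(x)-f(y)\|\ge(36-23-12)\,2^{j-m}\ge2^{-m}\sqrt{d(x,y)/20}.
\]
Put $F=2^m\sqrt{20}\,f$. Combining this bound with \eqref{eq:upper} and $\|\cdot\|^2\le\|\cdot\|_2^2\le D\|\cdot\|^2$ gives
\[
d(x,y)\le\|F(x)-F(y)\|_2^2\le720\cdot4^mD\,d(x,y),
\]
and $4^mD=\mathcal{O}(\log^4K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\delta$ and $M$ be the least and the greatest distance between distinct points of $P$. Let $Q$ be the cube of all families $t=(t_{xy})$ with entries in $[0,\delta/2]$, indexed by the unordered pairs of distinct points. For $t\in Q$, define $F_t:P\to\R^P\cong\R^k$ by
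\[
F_t(x)_x=0,\qquad F_t(x)_z=\Big(\frac{d(x,z)-t_{xz}}{2}\Big)^{1/p}\quad(z\ne x).
\]
For $x\ne y$, separating the coordinates $x$ and $y$ from the others gives
\[
\|F_t(x)-F_t(y)\|_p^p=d(x,y)-t_{xy}+R_{xy}(t),
\qquad R_{xy}(t)=\sum_{z\ne x,y}|F_t(x)_z-F_t(y)_z|^p.
\]
All the coordinates appearing in $R_{xy}(t)$ lie in $[(\delta/4)^{1/p},(M/2)^{1/p}]$. For large $p$, this interval has length at most $1/2$, and then $0\le R_{xy}(t)\le k2^{-p}\le\delta/2$. Thus $R=(R_{xy})$ maps $Q$ continuously to itself. Take $F=F_t$, where $t$ is a fixed point of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\hfill

\noindent\textbf{Step 1 - Time Coordinates.}
We first show, by induction on $|P|$, that a poset of width at most $W$ is a union of $W$ chains, possibly empty. For $P\ne\emptyset$, take a maximal chain $\Gamma$. If $P\setminus\Gamma$ has width less than $W$, cover it by $W-1$ chains and add $\Gamma$. Otherwise it contains an anti-chain $A$ of size $W$. Let $P^-$ be the set of points that are $\preccurlyeq$ some element of $A$, and $P^+$ the set of points that are $\succcurlyeq$ some element of $A$. These sets cover $P$, since $A$ cannot be enlarged. Since $\Gamma$ is maximal, its top is not in $P^-$ and its bottom is not in $P^+$. By induction, each of $P^-$ and $P^+$ is a union of $W$ chains, necessarily one through each $a\in A$. The point $a$ is the top of its chain in $P^-$ and the bottom of its chain in $P^+$. Joining the two at each $a$ completes the induction.

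Write $P=\Gamma_1\cup\dots\cup\Gamma_W$ as a union of chains, and define $\tau:P\to[0,\infty)^W$ by
\[
\tau(x)_i=|\{z\in\Gamma_i:z\preccurlyeq x\}|.
\]
If $x\preccurlyeq y$, then $\tau(x)\le\tau(y)$ by transitivity. Conversely, let $\tau(x)\le\tau(y)$ and choose $i$ with $x\in\Gamma_i$. The sets counted by $\tau(x)_i$ and $\tau(y)_i$ are initial segments of $\Gamma_i$, so the first is contained in the second. The first contains $x$, and therefore $x\preccurlyeq y$.

\medskip\noindent\textbf{Step 2 - Space Coordinates.}
For the low-dimensional embedding, take $p=2$ and $F$ from Proposition~\ref{prop:low}. For the exact embedding, take $p\ge1$ and $F$ from Proposition~\ref{prop:exact}. Set $G=(F,\tau):P\to\R^{D+W}$.

\medskip\noindent\textbf{Step 3 - The Encoder.}
Choose $w\in\R^N$ outside the finitely many hyperplanes $(x-y)^\perp$, where $x\ne y$ are in $P$. Number the points $x_1,\dots,x_k$ so that the values $\theta_i=\langle w,x_i\rangle$ strictly increase, and put
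\[
\cE(x)=G(x_1)+\sum_{i=1}^{k-1}c_i\operatorname{ReLU}\big(\langle w,x\rangle-\theta_i\big),\qquad c_i\in\R^{D+W}.
\]
Then $\cE(x_1)=G(x_1)$. The equation $\cE(x_{i+1})=G(x_{i+1})$ involves only $c_1,\dots,c_i$, and the coefficient of $c_i$ is $\theta_{i+1}-\theta_i>0$. Solving these equations in turn gives $\cE=G$ on $P$. This network has one hidden layer and $(k-1)(N+1)+k(D+W)\le k(N+D+W+1)$ parameters.

\medskip\noindent\textbf{Step 4 - The Geometry.}
Take $\cD$ and $\cT$ from Example~\ref{ex:geom}. For $x,y\in P$ we have $\cT(\cE(x))=\tau(x)$ and $\cD(\cE(x),\cE(y))=\|F(x)-F(y)\|_p^p$. Step~1 now gives (i), and Step~2 gives (ii) in the first case and exact equality in the second.
\end{proof}

\end{document}
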